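\documentclass[onecolumn]{autart}

\usepackage{mathtools}
\usepackage{amssymb}
\usepackage[bookmarks=false]{hyperref}

\newcommand{\CVaR}{\mathrm{CVaR}_\alpha}
\newcommand{\Z}[1]{\mathbb{Z}_{[#1]}}

\begin{document}

\begin{frontmatter}

\title{Polynomial-Time Feedback within a Constant Factor of All Causal Policies for Two-Sided CVaR Constraints over Small Wasserstein Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Distributionally robust Model Predictive Control (MPC) imposes a Conditional Value-at-Risk (CVaR) constraint for every law in a Wasserstein ball around $N$ recorded disturbance trajectories. It is kept tractable by restricting the feedback to tube-based or disturbance-affine policies. This study takes all causal policies as the benchmark. We consider linear systems over a finite horizon $T$, with two-sided constraints, a polytopic disturbance support and the type-1 ball with $\ell_1$ transport cost, and we minimize the factor by which the constraints have to be widened. Affine policies can miss this optimum by an arbitrarily large factor with three samples. We prove that, up to a constant depending only on the shape of the support, the optimum is the sum of two values: that of a scenario linear program of polynomial size, and that of a robust control problem which does not involve the samples. If the support is a box and the radius divided by the risk level does not exceed its shortest side, we obtain a randomized polynomial-time algorithm whose policy is within a universal constant of the optimum, for every horizon, dimension and sample size. This constant is large. Under the same conditions, a deterministic variant with at most $N^2(T+1)$ scenarios attains the factor $60(1+\ln N)$. Finally, we show that constant-factor approximation becomes NP-hard for one-sided constraints, already with two samples.
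\end{abstract}

\end{frontmatter}

\section{Introduction}
A predictive controller for a disturbed system has to decide in advance how future inputs will react to future disturbances. Optimizing over all such reactions leads to scenario trees that grow exponentially with the horizon \cite{scokaert}. In practice the reaction is therefore parameterized, either by a fixed gain as in tube-based MPC \cite{mayne} or by an affine function of the past disturbances \cite{goulart}. When the resulting problem is infeasible, the designer cannot tell whether the plant or the parameterization is responsible.\par
The same question arises when the disturbance distribution is known only through data. Distributionally Robust Optimization (DRO) then guards against all laws in a Wasserstein ball around the empirical distribution \cite{esfahani,gaokleywegt}, and it has been combined with tubes in \cite{mark,aolaritei}. Chen and Doerschel \cite{chen} impose a joint CVaR constraint over a ball centered at $N$ disturbance trajectories, with $\ell_1$ transport cost and polytopic support, and they optimize a disturbance-affine policy. Their feasible set is at least as large as that of a tube. This leaves open how much conservatism remains, and whether a tractable method can remove it.\par
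Guarantees against all causal policies are known in several neighboring settings. Affine policies are optimal for unconstrained linear-quadratic problems with Gaussian or elliptical nominal laws \cite{taskesen,nylof}, and for constrained problems with decomposable ambiguity and action sets \cite{murthy}. For robust covering problems, affine and piecewise affine policies have approximation ratios that grow with the dimension \cite{bertsimasgoyal,elhousni,thoma}. For balls centered at data, the closest result is due to Hanasusanto and Kuhn \cite{hanasusanto}, who reduce two-stage problems with fixed costs, a type-1 ball and no support constraints to a linear program. With more stages, Bertsimas, Shtern and Sturt \cite{bss} prove asymptotic optimality of a type-$\infty$ model and solve it by decision rules. Gao, Arora and Huang \cite{gaoarora} show that the Wasserstein formulation is not time consistent, and they recover dynamic programming by using the nested distance and stagewise independence. None of these works gives a polynomial-time approximation ratio for the multistage problem with a ball around arbitrary sample trajectories.\par
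In this work, we establish such a ratio for finite horizons and two-sided constraints. The quantity we minimize is the factor by which the constraints must be widened for the distributionally robust CVaR constraint to hold. We solve a linear program on a small set of scenarios, superpose its solutions online with signed weights, and apply disturbance feedback only to the residual that the scenarios leave unexplained. Theorem~\ref{thm:main} shows that this separation loses only a constant that depends on the shape of the support, at every radius. If the support is a box and the radius divided by the risk level is at most its shortest side, a linear gain suffices for the residual. The whole policy is then computed in randomized polynomial time and is within a universal, though large, constant of all causal policies. A simpler program, whose scenarios start as one sample and end as another, is within $60(1+\ln N)$ under the same conditions. We also show that affine policies admit no such bound, that the logarithm is needed for the simpler program, and that one-sided constraints make constant-factor approximation NP-hard.\par
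The proofs use several ideas from online algorithms. Spreading weight evenly over surviving candidates and bounding the movement by a harmonic sum goes back to \cite{bls}, and combining candidate strategies is studied in \cite{azar,blum}. We also use weighted majority voting \cite{littlestone}, random subsampling of the observations \cite{cesa}, and the description of a learner by the times of its updates \cite{bendavid}. Two further steps are needed here. The first is a causal superposition that joins scenario trees built for different scales, so that their sizes add and do not multiply. The second is a voting rule with only $N^{1+\eta}$ relevant update schedules, regardless of the horizon.

\section{Preliminaries}
\subsection{Notation}
We write $\Z{i,j}$ for the integers from $i$ to $j$, and $\|M\|_{\max}$ for the largest absolute entry of a matrix $M$. For sequences $w=(w_0,\dots,w_{T-1})$ and $w'$ in $\mathbb{R}^{n_w}$ and for $t\in\Z{0,T}$, let
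\begin{equation*}
|w|_t:=\sum_{i<t}\|w_i\|_1,\qquad |w|:=|w|_T,\qquad [w,w']_t:=(w_0,\dots,w_{t-1},w'_t,\dots,w'_{T-1}).
\end{equation*}
We call $[w,w']_t$ a splice. Ties in minimizations are broken lexicographically.

\subsection{Wasserstein Ambiguity Set and CVaR}
Let $\mathcal{W}\subset\mathbb{R}^{n_w}$ be a polytope with nonempty interior, given by linear inequalities, and let $\mathcal{K}:=\mathcal{W}^T$. We are given samples $\hat w^1,\dots,\hat w^N\in\mathcal{K}$ with $N\ge2$. The ambiguity set $\mathcal{B}_\epsilon$ of radius $\epsilon>0$ consists of the laws of all $\mathcal{K}$-valued random sequences $w$ that can be coupled with a uniformly distributed index $I\in\Z{1,N}$ so that $\mathbb{E}|w-\hat w^I|\le\epsilon$.\par
For a risk level $\alpha\in(0,1]$ and a Borel function $f:\mathcal{K}\to[0,\infty)$, the CVaR \cite{rockafellar} and its standard dual form are
\begin{equation}\label{cvar}
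\CVaR^\nu(f):=\inf_{\tau\in\mathbb{R}}\left\{\tau+\alpha^{-1}\mathbb{E}_\nu(f-\tau)_+\right\}=\sup\left\{\mathbb{E}_\mu f:\ \mu\text{ a probability measure},\ \alpha\mu\le\nu\right\}.
\end{equation}
It is monotone, subadditive and positively homogeneous, and it lies between $\mathbb{E}_\nu f$ and $\mathbb{E}_\nu f/\alpha$. Moreover, $\CVaR^\nu(f)\le1$ implies $\nu(f>1)\le\alpha$. For $r\in\mathbb{R}^N_+$, we write $\CVaR(r)$ for the CVaR of $r_I$ with $I$ uniform. We set
\begin{equation*}
\mathcal{R}(f):=\sup_{\nu\in\mathcal{B}_\epsilon}\CVaR^\nu(f),\qquad R_0:=\epsilon/\alpha .
\end{equation*}

\subsection{Envelopes}
A pair $(r,\lambda)\in\mathbb{R}^N_+\times\mathbb{R}_+$ is an \emph{envelope} of $f$ if
\begin{equation}\label{envelope}
f(w)\le r_j+\lambda|w-\hat w^j|\qquad\forall w\in\mathcal{K},\ j\in\Z{1,N}.
\end{equation}
The next lemma is a form of Wasserstein duality \cite{esfahani,gaokleywegt}. Since our policies are discontinuous, the Appendix gives a proof that needs no continuity.
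\begin{lem}\label{lem:envelope}
Every envelope of $f$ satisfies $\mathcal{R}(f)\le\CVaR(r)+\lambda R_0$. If $\mathcal{R}(f)<\infty$, equality holds for some envelope.
\end{lem}

\section{Problem Formulation}
We consider the system
\begin{equation}\label{system}
x_{t+1}=Ax_t+Bu_t+Dw_t,\qquad w_t\in\mathcal{W},\quad t\in\Z{0,T-1},
\end{equation}
with a given initial state. Finitely many linear functions of the stacked states and inputs are required to lie in bounded intervals of positive length. After subtracting the midpoints and dividing by the half-widths, these constraints read $\|z\|_\infty\le1$ with
\begin{equation}\label{output}
z=z_0+L_uu+L_ww .
\end{equation}
Here $u$ and $w$ are the stacked inputs and disturbances, and $z_0$ collects the initial state and the midpoints. Only the representation \eqref{output} is used below.\par
As in disturbance-affine control, past disturbances are available to the controller. A Borel map $\pi$ from disturbance sequences to input sequences is \emph{causal} if $\pi_t(w)$ depends only on $w_0,\dots,w_{t-1}$. With $z^\pi(w):=z_0+L_u\pi(w)+L_ww$, the problem is
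\begin{equation}\label{problem}
V^\ast:=\inf_{\pi\ \mathrm{causal}}V(\pi),\qquad V(\pi):=\mathcal{R}\left(\|z^\pi\|_\infty\right).
\end{equation}
The inequality $V(\pi)\le1$ is the joint distributionally robust CVaR constraint of \cite{chen}, applied to the normalized rows. In general, $V(\pi)$ is the smallest factor by which the intervals must be scaled about their midpoints for this constraint to hold. Hard input constraints are treated in Section~\ref{sec:hard}.\par
The support enters our bounds through three numbers. Let $\omega>0$ be the largest number such that $\mathcal{W}$ contains a segment of length $\omega$ parallel to each coordinate axis. Let $\sigma:=1$ if $\mathcal{W}$ is an axis-parallel box, and $\sigma:=2\,\mathrm{diam}(\mathcal{W})/\omega$ otherwise, with the diameter taken in the $\ell_1$-norm. Finally, let
\begin{equation}\label{chi}
\chi:=\max\{\sigma,\ 2R_0/\omega\}.
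\end{equation}
None of these numbers depends on $T$, $N$ or the plant. For a box with $\epsilon/\alpha\le\omega$, we have $\chi\le2$.

\section{Parameterized Tracking Strategy}
\subsection{Trackers}
The controller compares the observed disturbances with finitely many reference trajectories.
\begin{defn}\label{def:tracker}
A \emph{tracker} with tolerance $\Delta$ consists of a Borel map $q:\mathcal{K}\to\mathcal{K}$, a finite \emph{codebook} in $\mathcal{K}$, and a Borel rule that declares the tracker \emph{alive} or not at each $t\in\Z{0,T}$, subject to the following conditions.
\begin{enumerate}
\item The output $q_t(w)$ depends only on $w_0,\dots,w_t$. Being alive at $t$ depends only on $w_0,\dots,w_{t-1}$ and implies being alive at all earlier times.
\item If the tracker is alive at $t$, then $|w-q(w)|_t\le\Delta$, and $q(w)$ agrees with an element of the codebook on the stages before $t$.
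\end{enumerate}
Let $\gamma\ge1$ and $\theta\in(0,1]$. A \emph{$(\gamma,\theta)$-ensemble at scale $R$} is a nonempty finite family of trackers with tolerance $\gamma R$, of which at least a fraction $\theta$ is alive at $t$ whenever $\min_j|w-\hat w^j|_t\le R$.
\end{defn}
The samples themselves form a $(1,1/N)$-ensemble at every scale $R$. The $j$-th tracker always outputs $\hat w^j$ and is alive as long as $|w-\hat w^j|_t\le R$.\par
Let $\bar D$ be the $\ell_1$-diameter of the smallest box containing $\mathcal{K}$, and let $\bar k:=\lceil\log_2(1+\bar D/R_0)\rceil$. We fix a $(\gamma,\theta)$-ensemble at each scale $2^kR_0$, $k\in\Z{0,\bar k}$. The trackers of all ensembles are indexed by $a$, with output $q^a$ and scale $R_a$. The union of their codebooks is denoted by $\mathcal{Q}$.

\subsection{Offline Problems}
The scenario set consists of the splices
\begin{equation}\label{scenarios}
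\mathcal{S}:=\left\{[q,\hat w^j]_t:\ q\in\mathcal{Q},\ j\in\Z{1,N},\ t\in\Z{0,T}\right\}.
\end{equation}
It is contained in $\mathcal{K}$ because $\mathcal{K}$ is a product set. Each $s\in\mathcal{S}$ receives an input sequence $U(s)$, and we write $Z(s):=z_0+L_uU(s)+L_ws$. The first offline problem is
\begin{equation}\label{LP}
\begin{aligned}
V_{\mathcal{S}}:=\min_{U,\ r\ge0,\ \lambda\ge0}\quad&\CVaR(r)+\lambda R_0\\
\text{s.t.}\quad&\|Z([q,\hat w^j]_t)\|_\infty\le r_j+\lambda|q-\hat w^j|_t\quad\text{for all }q,j,t,\\
&U_i(s)=U_i(s')\quad\text{if $s$ and $s'$ agree on the stages before $i$}.
\end{aligned}
\end{equation}
By \eqref{cvar}, this is a linear program. It is feasible and bounded below, so the minimum is attained.\par
The second offline problem does not involve the samples. A \emph{residual feedback of cost $v$} is a causal map $\Psi$ on $\mathcal{K}-\mathcal{K}$ for which there are $\rho,\beta\ge0$ with
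\begin{equation}\label{residual}
\|L_u\Psi(e)+L_we\|_\infty\le\rho+\beta|e|\quad\forall e\in\mathcal{K}-\mathcal{K},\qquad \rho+\beta R_0=v .
\end{equation}
Let $V_0$ be the infimum of these costs. A linear gain $\Psi(e)=\mathbf{K}e$, with $\mathbf{K}$ strictly block lower triangular, satisfies \eqref{residual} with $\rho=0$ and $\beta=\|L_u\mathbf{K}+L_w\|_{\max}$. Hence the linear program
\begin{equation}\label{gain}
V_{\mathrm{lin}}:=R_0\min_{\mathbf{K}}\|L_u\mathbf{K}+L_w\|_{\max}
\end{equation}
provides a residual feedback of cost $V_{\mathrm{lin}}$.

\subsection{Control Law}
Fix a solution $(U,r,\lambda)$ of \eqref{LP} and a residual feedback $\Psi$. Define the offsets $o_j:=R_0r_j/V_{\mathcal{S}}$. If $V_{\mathcal{S}}=0$, then $r=0$ and $\lambda=0$, and we set $o:=0$. In both cases,
\begin{equation}\label{offsets}
r_j=\frac{V_{\mathcal{S}}}{R_0}\,o_j,\qquad\lambda\le\frac{V_{\mathcal{S}}}{R_0},\qquad\CVaR(o)\le R_0 .
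\end{equation}
At time $t\in\Z{0,T}$, the controller computes
\begin{equation}\label{level}
h_t:=\min_j\left(o_j+|w-\hat w^j|_t\right),\qquad k_t:=\min\{k\ge0:\ 2^kR_0\ge h_t\},
\end{equation}
and a minimizing index $j_t$. Both $h_t$ and $k_t$ are nondecreasing in $t$. Since $\min_jo_j\le R_0$, we have $h_t\le R_0+\bar D$, and thus $k_t\le\bar k$.\par
Let $p_t$ be the uniform distribution on the trackers of scale $2^{k_t}R_0$ that are alive at $t$. They make up at least a fraction $\theta$ of their ensemble, because $\min_j|w-\hat w^j|_t\le h_t$. With $p_{T+1}:=0$, set
\begin{equation*}
c_t^a:=p_t(a)-p_{t+1}(a),\qquad s_t^a:=[q^a(w),\hat w^{j_t}]_t,\qquad t\in\Z{0,T}.
\end{equation*}
If $c_t^a\neq0$, then $a$ is alive at $t$, so $s_t^a\in\mathcal{S}$, and furthermore $R_a\ge h_t$. Terms with a zero coefficient are omitted from all sums. The policy is
\begin{equation}\label{policy}
\pi(w):=\sum_{t,a}c_t^a\,U(s_t^a)+\Psi(e),\qquad e:=w-\sum_{t,a}c_t^a\,s_t^a .
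\end{equation}
Although \eqref{policy} contains future weights, their contributions cancel.
\begin{prop}\label{prop:causal}
The policy \eqref{policy} is well defined and causal. For $i\in\Z{0,T-1}$,
\begin{align}
e_i&=w_i-\sum_ap_{i+1}(a)\,q_i^a(w),\label{online_e}\\
\pi_i(w)&=\sum_ap_i(a)\,U_i(s_i^a)+\sum_{t<i}\sum_ac_t^a\,U_i(s_t^a)+\Psi_i(e).\label{online_u}
\end{align}
\end{prop}
\begin{pf}
We have $\sum_ac_t^a=0$ for $t<T$, and $\sum_{t\ge i}c_t^a=p_i(a)$. For $t\le i$, stage $i$ of $s_t^a$ equals $\hat w_i^{j_t}$ for every $a$, so these terms sum to zero. For $t>i$ it equals $q_i^a(w)$. This proves \eqref{online_e}, and convexity of $\mathcal{W}$ gives $e\in\mathcal{K}-\mathcal{K}$.\par
If $t\ge i$ and $c_t^a\ne0$, then $a$ is alive at $i$, and $s_t^a$ agrees with $s_i^a$ on the stages before $i$. Thus $U_i(s_t^a)=U_i(s_i^a)$, and summing over $t\ge i$ proves \eqref{online_u}. The weights $p_0,\dots,p_i$, the scenarios $s_0^a,\dots,s_i^a$ and the residuals $e_0,\dots,e_{i-1}$ are Borel functions of $w_0,\dots,w_{i-1}$. Hence $\pi$ is causal. \hfill$\square$
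\end{pf}
The first term in \eqref{online_u} follows the trackers in use. The second corrects for the inputs that were applied on behalf of other trackers at earlier times. The third rejects the residual.

\section{Bounds on the Worst-Case CVaR}
We first bound the risk of \eqref{policy} by the values of the two offline problems.
\begin{thm}\label{thm:upper}
Suppose that $(\gamma,\theta)$-ensembles are used at all scales and that $\Psi$ has cost $v$. Then the policy \eqref{policy} satisfies
\begin{equation}\label{upper}
V(\pi)\le10\left(1+\ln\frac1\theta\right)\bigl(2(1+\gamma)V_{\mathcal{S}}+\gamma v\bigr).
\end{equation}
\end{thm}
\begin{pf}
Fix $w\in\mathcal{K}$. Let $\bar p(a):=\max_tp_t(a)$, $\Theta:=\sum_a\bar p(a)R_a$ and $\Lambda:=1+\ln(1/\theta)$.\par
We begin with the movement of the weights. Each scale is in use during one time interval, and the set of its living trackers can only shrink. Hence $p_t(a)$ is nondecreasing on one interval and zero outside it, which gives
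\begin{equation}\label{variation}
\sum_t|c_t^a|\le2\bar p(a).
\end{equation}
Consider an ensemble with $J$ trackers. Order those with $\bar p(a)>0$ by the last time at which they have positive weight, starting with the latest. At the last such time of the $m$-th tracker, all its predecessors are alive. Its maximal weight is therefore at most $1/\max\{m,\lceil\theta J\rceil\}$. The sum of these bounds over $m\le J$ is at most $1+\ln(J/\lceil\theta J\rceil)\le\Lambda$. We sum over the scales $k\le k_T$ and use $2^{k_T}R_0\le\max\{R_0,2h_T\}$ to obtain
\begin{equation}\label{Theta}
\Theta\le2\Lambda(R_0+2h_T).
\end{equation}
Next, we bound the output. Since $\sum_{t,a}c_t^a=1$, equation \eqref{policy} yields
\begin{equation}\label{superposition}
z^\pi(w)=\sum_{t,a}c_t^a\,Z(s_t^a)+L_u\Psi(e)+L_we .
\end{equation}
If $c_t^a\ne0$, then $a$ is alive at $t$ and $R_a\ge h_t$. By \eqref{LP}, \eqref{offsets} and the triangle inequality,
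\begin{equation*}
\|Z(s_t^a)\|_\infty\le\frac{V_{\mathcal{S}}}{R_0}\left(o_{j_t}+|w-\hat w^{j_t}|_t+|w-q^a(w)|_t\right)\le\frac{V_{\mathcal{S}}}{R_0}(1+\gamma)R_a .
\end{equation*}
A tracker is alive whenever it has positive weight, so \eqref{online_e} gives
\begin{equation*}
|e|\le\sum_a\sum_ip_{i+1}(a)\|w_i-q_i^a(w)\|_1\le\sum_a\bar p(a)\,\gamma R_a=\gamma\Theta .
\end{equation*}
Inserting these bounds, \eqref{residual}, \eqref{variation} and \eqref{Theta} into \eqref{superposition}, we find that for every $j$,
\begin{equation}\label{final_envelope}
\|z^\pi(w)\|_\infty\le\rho+2\Lambda\left(2(1+\gamma)\frac{V_{\mathcal{S}}}{R_0}+\gamma\beta\right)\left(R_0+2o_j+2|w-\hat w^j|\right).
\end{equation}
This is an envelope. Lemma~\ref{lem:envelope} and $\CVaR(o)\le R_0$ give $V(\pi)\le\rho+10\Lambda(2(1+\gamma)V_{\mathcal{S}}+\gamma\beta R_0)$, which implies \eqref{upper}. \hfill$\square$
\end{pf}
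Conversely, both offline problems bound the risk of every causal policy from below.
\begin{prop}\label{prop:lower}
For every choice of ensembles,
\begin{equation}\label{lower}
V_{\mathcal{S}}\le V^\ast,\qquad V_0\le\max\{2,\sigma\}\,V^\ast,\qquad V_{\mathrm{lin}}\le\chi V^\ast .
\end{equation}
\end{prop}
\begin{pf}
Let $\pi'$ be causal with $V(\pi')<\infty$, and let $(r',\lambda')$ be an envelope of $\|z^{\pi'}\|_\infty$ that attains equality in Lemma~\ref{lem:envelope}. The restriction of $\pi'$ to $\mathcal{S}$, together with $(r',\lambda')$, is feasible in \eqref{LP}. Thus $V_{\mathcal{S}}\le V(\pi')$.\par
We claim that for all $\xi\in\mathcal{W}$ and $d\in\mathcal{W}-\mathcal{W}$ there are $b^+,b^-\in\mathcal{W}$ with
\begin{equation}\label{chord}
b^+-b^-=d,\qquad\|b^+-\xi\|_1+\|b^--\xi\|_1\le\sigma\|d\|_1 .
\end{equation}
For a box, take in each coordinate $l$ the end points of a subinterval of length $|d_l|$ that contains $\xi_l$. For a general polytope and $d\ne0$, let $\vartheta:=\min\{1,\|d\|_1/\omega\}$. The set $\mathcal{W}-\mathcal{W}$ contains the $\ell_1$-ball of radius $\omega$, so $d/\vartheta=\tilde b^+-\tilde b^-$ with $\tilde b^\pm\in\mathcal{W}$. The points $b^\pm:=\xi+\vartheta(\tilde b^\pm-\xi)$ satisfy \eqref{chord}. For $d=0$, take $b^\pm=\xi$.\par
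Choose $j$ with minimal $r'_j$, so that $r'_j\le\CVaR(r')$. For $e\in\mathcal{K}-\mathcal{K}$, define $b^\pm(e)\in\mathcal{K}$ stage by stage as the lexicographically smallest solution of \eqref{chord} with $\xi=\hat w^j_t$ and $d=e_t$. Then $\Psi(e):=\pi'(b^+(e))-\pi'(b^-(e))$ is causal, and
\begin{equation}\label{difference}
\|L_u\Psi(e)+L_we\|_\infty=\|z^{\pi'}(b^+(e))-z^{\pi'}(b^-(e))\|_\infty\le2r'_j+\sigma\lambda'|e| .
\end{equation}
Hence $V_0\le2r'_j+\sigma\lambda'R_0\le\max\{2,\sigma\}V(\pi')$.\par
Finally, define $\mathbf{K}\mathbf{e}:=\Psi(\omega\mathbf{e})/\omega$ for each coordinate unit vector $\mathbf{e}$. If $\mathbf{e}$ belongs to stage $t$, the sequences $b^\pm(\omega\mathbf{e})$ agree before $t$, so the inputs $0,\dots,t$ of $\mathbf{K}\mathbf{e}$ vanish. Thus $\mathbf{K}$ is strictly block lower triangular. By \eqref{difference}, $V_{\mathrm{lin}}\le R_0(2r'_j/\omega+\sigma\lambda')\le\chi V(\pi')$. Taking the infimum over $\pi'$ proves \eqref{lower}. \hfill$\square$
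\end{pf}

\section{Properties of the Controller}
In this section, we compare the controller with all causal policies, first for the simplest ensembles and then for ensembles that remove the dependence on $N$. Afterwards, we discuss hard input constraints and replanning.

\subsection{Splices of Two Samples}
\begin{thm}\label{thm:log}
Consider problem \eqref{problem}. Let $\mathcal{S}$ consist of the at most $N^2(T+1)$ splices $[\hat w^i,\hat w^j]_t$. With the samples as trackers and the gain from \eqref{gain}, the policy \eqref{policy} satisfies
\begin{equation*}
V(\pi)\le10(1+\ln N)(4V_{\mathcal{S}}+V_{\mathrm{lin}})\le10(4+\chi)(1+\ln N)\,V^\ast .
\end{equation*}
In particular, $V(\pi)\le60(1+\ln N)V^\ast$ if $\mathcal{W}$ is a box and $\epsilon/\alpha\le\omega$.
\end{thm}
\begin{pf}
Apply Theorem~\ref{thm:upper} with $(\gamma,\theta)=(1,1/N)$, followed by Proposition~\ref{prop:lower}. \hfill$\square$
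\end{pf}

\subsection{A Constant Factor in Polynomial Time}
The logarithm appears because all trackers but one may be lost. To remove it, we need trackers of which a fixed fraction survives, and whose codebooks remain small however long the horizon is. They are obtained from a prediction rule for binary sequences.\par
Let $y^1,\dots,y^N\in\{0,1\}^n$ be fixed sequences, called experts, and let $y\in\{0,1\}^n$ be revealed one position at a time. A \emph{voting rule} keeps a probability vector on the experts and predicts each bit of $y$ by their weighted majority. After seeing the bit, it may end the current round and change the weights. This decision may use only the bits of $y$ and of the experts up to the current position. The list of round ends is called the \emph{schedule}.
\begin{lem}\label{lem:vote}
There is a polynomial-time voting rule whose weights are determined by the experts and the schedule, and which has the following properties.
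\begin{enumerate}
\item On any initial segment on which some expert differs from $y$ in $\ell$ positions, the rule makes at most $3\ln N+8\ell$ mistakes.
\item Let $\kappa,L\ge1$ be integers with $\ln N\le\kappa L$. The schedules of all sequences $y$ that differ from some expert in at most $L$ positions belong to a list of at most $N(60\kappa)^{4L}$ schedules. The list can be generated in time polynomial in this bound and $n$.
\end{enumerate}
\end{lem}
The proof is given in the Appendix. What matters is that the bound in the second property does not depend on $n$.
\begin{prop}\label{prop:ensemble}
Let $\kappa\ge1$ be an integer, $\eta:=4\ln(60\kappa)/\kappa$, $R>0$ and $\delta\in(0,1)$. There is a random tracker with tolerance $642\kappa R$ and at most $(60\kappa)^4N^{1+\eta}$ codebook elements such that $J\ge8\ln(TN^{n_wT}/\delta)$ independent copies form a $(642\kappa,1/4)$-ensemble at scale $R$ with probability at least $1-\delta$.
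\end{prop}
\begin{pf}
Set $L:=\lceil(\ln N)/\kappa\rceil$ and $b:=8R/L$.\par
We first convert trajectories into bits. Round each scalar coordinate of $w$ to the nearest value that a sample takes in this coordinate, and call the result $\bar w$. There are at most $N^{n_wT}$ rounded sequences, and for all $j$ and $t$,
\begin{equation}\label{rounding}
|w-\bar w|_t\le|w-\hat w^j|_t,\qquad|\bar w-\hat w^j|_t\le2|w-\hat w^j|_t .
\end{equation}
A \emph{gap} is an open interval between two consecutive sample values of one coordinate. A rounded sequence has the bit $1$ at a gap if its coordinate lies above the gap, and the bit $0$ otherwise. The $\ell_1$-distance of two rounded sequences is the total length of the gaps at which their bits differ. For a gap of length $g$, let $g':=\min\{g,321\kappa R\}$ be its truncated length. We represent the gap by $\lceil g'/b\rceil$ \emph{pieces} of equal length and total length $g'$, each carrying the bit of the gap. The pieces are ordered by stage.\par
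We now define the tracker. Mark each piece independently, with probability equal to its length divided by $b$. Run the rule of Lemma~\ref{lem:vote} on the marked pieces, with the samples as experts and the bits of $\bar w$ as $y$. On an unmarked piece, predict by the majority under the current weights and make no update. Assign to each gap the majority of the predictions on its pieces. In each coordinate, add the lengths $g$ of the gaps with assigned bit $1$ to the smallest sample value. This defines a sequence $\tilde q$, and we let $q_i(w)$ be an $\ell_1$-nearest point to $\tilde q_i$ in $\mathcal{W}$. Since $w_i\in\mathcal{W}$,
\begin{equation}\label{projection}
|w-q(w)|_t\le2|w-\tilde q|_t .
\end{equation}
The tracker is alive at $t$ if $|w-q(w)|_t\le642\kappa R$ and some sample differs from $\bar w$ on at most $L$ marked pieces of the stages before $t$. The first condition of Definition~\ref{def:tracker} holds by construction.\par
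Given the marks, the output is determined by the schedule. If the tracker is alive at $t$, continue the bits observed before stage $t$ by those of the sample just mentioned. The schedule of this continuation is in the list of Lemma~\ref{lem:vote}, and it produces the same output before $t$. The outputs of the listed schedules therefore form a codebook, of size at most $N(60\kappa)^{4L}\le(60\kappa)^4N^{1+\eta}$.\par
It remains to show that many copies survive. All are alive at $t=0$. Fix a rounded sequence $\bar w$ and a time $t\ge1$ for which some $j$ satisfies $|\bar w-\hat w^j|_t\le2R$, fix such a $j$, and consider only the pieces before stage $t$. Let $\ell$ be the number of marked pieces on which $\hat w^j$ differs from $\bar w$. Let $m$ be the number of marked pieces that are predicted wrongly, and let $X$ be the total length of all pieces that are predicted wrongly. Then
\begin{equation*}
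\mathbb{E}\,\ell\le2R/b=L/4,\qquad\mathbb{E}\,m\le3\ln N+2L\le5\kappa L .
\end{equation*}
The prediction on a piece depends only on the marks of earlier pieces, so it is independent of the mark of that piece. Hence $\mathbb{E}X=b\,\mathbb{E}\,m\le40\kappa R$. By Markov's inequality, the event
\begin{equation}\label{good}
\ell\le L\quad\text{and}\quad X\le160\kappa R
\end{equation}
has probability at least $1/2$. A gap receives a wrong bit only if at least half of its pieces are predicted wrongly. On the event \eqref{good}, these gaps have total truncated length at most $320\kappa R$. None of them was therefore truncated, and $|\bar w-\tilde q|_t\le320\kappa R$.\par
By Hoeffding's inequality, the probability that fewer than $J/4$ copies satisfy \eqref{good} is at most $\exp(-J/8)$. There are at most $TN^{n_wT}$ pairs $(\bar w,t)$. With probability at least $1-\delta$, every pair considered above thus has at least $J/4$ copies that satisfy \eqref{good}. Now let $w\in\mathcal{K}$ satisfy $\min_j|w-\hat w^j|_t\le R$. By \eqref{rounding}, its pair $(\bar w,t)$ is among those considered. For each of the corresponding copies, \eqref{rounding} and \eqref{projection} give $|w-q(w)|_t\le2(R+320\kappa R)\le642\kappa R$, and $\ell\le L$. These copies are alive at $t$. \hfill$\square$
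\end{pf}
We can now state the main result.
\begin{thm}\label{thm:main}
Consider problem \eqref{problem}, with two-sided constraints and the $\ell_1$ Wasserstein ball on $\mathcal{W}^T$. Let $\kappa\ge1$ be an integer, $\eta:=4\ln(60\kappa)/\kappa$, $\delta\in(0,1)$ and $J:=\lceil8\ln((\bar k+1)TN^{n_wT}/\delta)\rceil$. There is a random construction of trackers, which does not use the plant, with
\begin{equation}\label{size}
\#\mathcal{S}\le(60\kappa)^4\,N^{2+\eta}\,(T+1)(\bar k+1)J ,
\end{equation}
such that with probability at least $1-\delta$ the following statements hold for all $z_0$, $L_u$ and $L_w$, where $C:=5\cdot10^4\kappa$.
\begin{enumerate}
\item The optimal value separates:
\begin{equation}\label{separation}
\frac{V_{\mathcal{S}}+V_0}{1+\max\{2,\sigma\}}\le V^\ast\le C\,(V_{\mathcal{S}}+V_0).
\end{equation}
\item The policy \eqref{policy} with the gain from \eqref{gain} satisfies $V(\pi)\le C\chi V^\ast$. In particular, $V(\pi)\le2CV^\ast$ if $\mathcal{W}$ is a box and $\epsilon/\alpha\le\omega$.
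\end{enumerate}
For fixed $\kappa$ and rational data, the policy in the second statement is computed in randomized time polynomial in $T$, $\log(1/\delta)$ and the encoding length of the data. It is then evaluated deterministically in polynomial time.
\end{thm}
\begin{pf}
Apply Proposition~\ref{prop:ensemble} at each of the $\bar k+1$ scales, with failure probability $\delta/(\bar k+1)$. The bound \eqref{size} follows from \eqref{scenarios}. Since $10(1+\ln4)\le24$, Theorem~\ref{thm:upper} gives
\begin{equation*}
V(\pi)\le24\kappa\,(1286\,V_{\mathcal{S}}+642\,v)
\end{equation*}
for a residual feedback of cost $v$. Letting $v$ tend to $V_0$ proves the upper bound in \eqref{separation}, and the lower bound follows from \eqref{lower}. For $v=V_{\mathrm{lin}}$, the bounds \eqref{lower} and $\chi\ge1$ give $V(\pi)\le24\cdot1928\,\kappa\chi V^\ast\le C\chi V^\ast$.\par
The numbers $\bar k$ and $J$ are polynomially bounded. Each tracker has fewer than $n_wTN$ gaps and at most $41\kappa L$ pieces per gap. Its codebook is generated by Lemma~\ref{lem:vote} and by projections onto $\mathcal{W}$, which are linear programs. Hence \eqref{LP} and \eqref{gain} are linear programs of polynomial encoding length. Online, one runs the $(\bar k+1)J$ trackers and evaluates \eqref{online_e} and \eqref{online_u}. \hfill$\square$
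\end{pf}
\begin{rem}
The exponent $2+\eta$ tends to $2$ as $\kappa$ grows. We have not optimized $C$, and Theorem~\ref{thm:log} gives the better bound for every realistic $N$. The content of Theorem~\ref{thm:main} is that, for bounded $\chi$, the loss of a polynomial-time method need not grow with the horizon, the dimensions or the sample size. For large radii, \eqref{separation} still holds, but our bound for a linear residual gain deteriorates with $\chi$.
\end{rem}

\subsection{Hard Input Constraints and Recursive Feasibility}\label{sec:hard}
The problem that motivates \cite{chen} has a chance constraint on the states and hard constraints $u_t\in\mathcal{U}$. Let $z=(z^x,z^u)$, where $\|z^x\|_\infty\le1$ describes the state constraints and $\|z^u\|_\infty\le1$ is equivalent to $u_t\in\mathcal{U}$ for all $t$.
\begin{prop}\label{prop:hard}
Let $\pi$ satisfy $V(\pi)\le C'V^\ast$, as in Theorem~\ref{thm:log} or \ref{thm:main}. Suppose that some causal policy achieves $\|z^u\|_\infty\le1/(2C')$ on $\mathcal{K}$ and $\mathcal{R}(\|z^x\|_\infty)\le1/(2C')$. Then the policy that applies the projection of $\pi_t(w)$ onto $\mathcal{U}$ always meets the input constraints. It meets all state constraints jointly with probability at least $1-\alpha$ under every $\nu\in\mathcal{B}_\epsilon$.
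\end{prop}
\begin{pf}
Subadditivity gives $V^\ast\le1/C'$, so $V(\pi)\le1$. Hence the event $\|z^\pi\|_\infty\le1$ has probability at least $1-\alpha$. On this event, the projection changes no input. \hfill$\square$
\end{pf}
Envelopes also permit replanning within the horizon. Let $(r,\lambda)$ be an envelope of $\|z^\pi\|_\infty$, for example \eqref{final_envelope}, and define the budgets
\begin{equation*}
r_j(0):=r_j,\qquad r_j(t+1):=r_j(t)+\lambda\|w_t-\hat w_t^j\|_1 .
\end{equation*}
At time $t$, call a causal policy for the remaining stages \emph{admissible} if, given the past inputs and disturbances, it ensures $\|z\|_\infty\le r_j(t)+\lambda\sum_{i\ge t}\|w_i-\hat w_i^j\|_1$ for all $j$ and all remaining disturbances.
\begin{prop}
Consider a Borel controller that selects any admissible policy at each $t\in\Z{0,T-1}$ and applies its first input. An admissible policy exists at every step, and the closed loop has risk $V\le\CVaR(r)+\lambda R_0$.
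\end{prop}
\begin{pf}
The policy $\pi$ is admissible at $t=0$. By the budget update, the tail of an admissible policy is admissible at the next step for every $w_t\in\mathcal{W}$. At the end, $\|z\|_\infty\le r_j(T)=r_j+\lambda|w-\hat w^j|$ for all $j$, and Lemma~\ref{lem:envelope} applies. \hfill$\square$
\end{pf}
This statement concerns a shrinking horizon. It makes no claim about times beyond $T$.

\section{Examples and Limits}
\subsection{Disturbance-Affine Policies}
\begin{prop}
For every $\alpha$ and $\epsilon$, there is an instance with one state, box support, $T=2$ and $N=3$ in which $V^\ast\le\epsilon/\alpha$, while every disturbance-affine policy has $V\ge1/3$.
\end{prop}
\begin{pf}
Let $\mathcal{W}=[-1,1]^2$, $x_{t+1}=u_t+w_{t,2}$ and $z=(x_1,x_2)$. The samples are $w_0=(a,0)$, $w_1=(0,|a|)$ for $a\in\{-1,0,1\}$. Under $u_0=0$ and $u_1=-|w_{0,1}|$, the function $\|z\|_\infty$ is $1$-Lipschitz and vanishes at the samples. Thus $(0,1)$ is an envelope and $V^\ast\le R_0$.\par
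Under an affine policy, the values of $x_2$ at the samples satisfy $x_2(1)+x_2(-1)-2x_2(0)=2$. Their absolute values sum to at least one, so the empirical mean of $\|z\|_\infty$ is at least $1/3$. \hfill$\square$
\end{pf}
The ratio is unbounded as $\epsilon\to0$, which is the regime in which $\chi=1$.

\subsection{Splices of Two Samples}
\begin{prop}
For every $T\ge2$ and $\epsilon\le\alpha$, there is an instance with $\mathcal{W}=[-1,1]$ and $N=2^T$ in which the programs of Theorem~\ref{thm:log} have $V_{\mathcal{S}}+V_{\mathrm{lin}}\le4$, while $V^\ast\ge\log_2N$.
\end{prop}
\begin{pf}
Let $x_{t+1}=u_t+w_t$, and let $z$ list all signed sums $\pm x_1\pm\dots\pm x_T$, so that $\|z\|_\infty=\sum_t|x_t|$. The samples are $b_\varsigma\varsigma$ for $\varsigma\in\{-1,1\}^T$, with distinct amplitudes $b_\varsigma\in[1-\epsilon/T,1]$. The uniform law on $\{-1,1\}^T$ lies in $\mathcal{B}_\epsilon$. Under it, every causal policy has $\mathbb{E}|x_{t+1}|\ge1$, so $V^\ast\ge T$.\par
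On a splice, the absolute value of $w_{t-1}$ identifies a sample. Let $u_0=0$, and let $u_t$ be the negative of the next value of this sample. Then only $x_1$ and the first state after the splicing time can be nonzero, so $\|z\|_\infty\le3$ and $V_{\mathcal{S}}\le3$. The gain $\mathbf{K}=0$ gives $V_{\mathrm{lin}}\le R_0\le1$. \hfill$\square$
\end{pf}
Hence \eqref{separation} cannot hold for splices of two samples, and the larger scenario set is needed.

\subsection{One-Sided Constraints}
The signed weights in \eqref{superposition} rely on the symmetry of the norm. The next result shows that some assumption of this kind is unavoidable.
\begin{prop}
Replace $\|z\|_\infty$ in \eqref{problem} by $\max\{0,\max_iz_i\}$. Then approximating $V^\ast$ within any constant factor is NP-hard, even for $N=2$, $\mathcal{W}=[-1,1]$ and $\epsilon/\alpha\le1$.
\end{prop}
\begin{pf}
It is NP-complete to decide whether a graph with $n$ vertices and $m\ge1$ edges has a cut with at least $c$ edges \cite{garey}. Given an integer $M\ge2$, set $\varrho:=13Mm$, $a_k:=\varrho^{k-n}$ and $R_0:=\varrho^{-n}$. Let $T=n+1$ and $x_{t+1}=w_t$, and take the samples $\pm(a_1,\dots,a_n,0)$. The input $u_k$ contains a scalar $v_k$ for $k\in\Z{1,n}$, and $u_n$ also contains a scalar $y_{kl}$ for each edge $\{k,l\}$. The entries of $z$ are
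\begin{equation*}
\pm(a_kv_k-x_k),\qquad\pm(v_k-v_l)-y_{kl},\qquad\sum_{\{k,l\}}y_{kl}-2(c-1).
\end{equation*}
Suppose that no cut has $c$ edges. Let $v_k$ be the projection of $x_k/a_k$ onto $[-1,1]$, and let $y_{kl}=|v_k-v_l|$. The convex function $\sum|v_k-v_l|$ attains its maximum over the cube at a vertex, so it is at most $2(c-1)$. The loss is then at most $\max_k(|x_k|-a_k)_+$, which has the envelope $(0,1)$. Hence $V^\ast\le R_0$.\par
Now let $\varsigma\in\{-1,1\}^n$ define a cut with at least $c$ edges, and assume that some policy has $V\le MR_0$. By Lemma~\ref{lem:envelope}, its loss has an envelope with $\lambda\le M$ and $r_1,r_2\le2MR_0$. The sequence
\begin{equation*}
w^{(k)}:=(\varsigma_1a_1,\dots,\varsigma_ka_k,\varsigma_ka_{k+1},\dots,\varsigma_ka_n,0)
\end{equation*}
is within $2\sum_{l<k}a_l\le4a_k/\varrho$ of a sample, and $R_0\le a_k/\varrho$. The loss at $w^{(k)}$ is therefore at most $\zeta a_k$ with $\zeta:=6M/\varrho$, which implies $|v_k-\varsigma_k|\le\zeta$. By causality, this inequality also holds at $w^{(n)}$, where the loss is at most $\zeta$. At $w^{(n)}$ we obtain
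\begin{equation*}
2c\le\sum_{\{k,l\}}|\varsigma_k-\varsigma_l|\le\sum_{\{k,l\}}y_{kl}+3m\zeta\le2(c-1)+(3m+1)\zeta .
\end{equation*}
This contradicts $(3m+1)\zeta\le24/13$. Hence $V^\ast\ge MR_0$, and $M$ was arbitrary. \hfill$\square$
\end{pf}

\section{Conclusion}
We studied two-sided CVaR constraints over an $\ell_1$ Wasserstein ball of disturbance trajectories on a finite horizon. Up to a constant that depends on the shape of the support, the best causal policy is matched by combining a scenario linear program of polynomial size with a residual feedback designed without the samples. For box supports and $\epsilon/\alpha\le\omega$, a linear residual gain is enough, and the design runs in randomized polynomial time with a universal approximation ratio. Disturbance-affine feedback is thus adequate for the residual, although it can be arbitrarily conservative when applied to the disturbance itself. The results concern the constraint margin relative to the given ball. They do not address the statistical choice of the radius, an additional performance cost, or stability under a receding horizon. These questions and the size of the constant remain open.

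\appendix
\section{Appendix}
This appendix contains the proofs of the two lemmas. The notation introduced here is local.

\subsection{Proof of Lemma~\ref{lem:envelope}}
\begin{pf}
Let $(r,\lambda)$ be an envelope, and let $(w,I)$ be a coupling for $\nu\in\mathcal{B}_\epsilon$. Then $f(w)\le r_I+\lambda|w-\hat w^I|$. The properties listed after \eqref{cvar} give $\CVaR^\nu(f)\le\CVaR(r)+\lambda\epsilon/\alpha$.\par
Conversely, assume $\mathcal{R}(f)<\infty$. Consider the convex set of families $\mu=(\mu_1,\dots,\mu_N)$ of finitely supported nonnegative measures on $\mathcal{K}$ whose masses $m_j$ satisfy $m_j\le1/(\alpha N)$ and $\sum_jm_j=1$. Define
\begin{equation*}
c(\mu):=\sum_j\int|w-\hat w^j|\,d\mu_j,\qquad\varphi(\mu):=\sum_j\int f\,d\mu_j,\qquad\Phi(d):=\sup\{\varphi(\mu):c(\mu)\le d\}.
\end{equation*}
If $c(\mu)\le R_0$, then $\nu:=\alpha\sum_j\mu_j+\sum_j(1/N-\alpha m_j)\delta_{\hat w^j}$ belongs to $\mathcal{B}_\epsilon$, and \eqref{cvar} gives $\varphi(\mu)\le\CVaR^\nu(f)$. Thus $\Phi(R_0)\le\mathcal{R}(f)$. The function $\Phi$ is nonnegative, nondecreasing and concave on $[0,\infty)$. Being finite at $R_0>0$, it is finite everywhere and has a supergradient $\lambda\ge0$ at $R_0$. Consequently, every family satisfies
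\begin{equation*}
\varphi(\mu)-\lambda c(\mu)\le\mathcal{R}(f)-\lambda R_0 .
\end{equation*}
Let $r_j:=\sup_w\,(f(w)-\lambda|w-\hat w^j|)\ge0$. Taking each $\mu_j$ to be a single atom gives $\sum_jm_jr_j\le\mathcal{R}(f)-\lambda R_0$ for all admissible masses. The choice $m_j=1/N$ shows that $r$ is finite, so $(r,\lambda)$ is an envelope. Maximizing over the masses gives $\CVaR(r)+\lambda R_0\le\mathcal{R}(f)$. \hfill$\square$
\end{pf}

\subsection{Proof of Lemma~\ref{lem:vote}}
\begin{pf}
\emph{The rule.} The initial weights are uniform. Consider a round that starts after position $i_0$ with a positive probability vector $\mu$. Tied votes are resolved in favor of $0$. Expert $j$ \emph{dissents} at $i>i_0$ if $y^j_i$ differs from the $\mu$-majority. The dissenters at any position have weight at most $1/2$. Let $n_j(i)$ be the number of dissents of $j$ in $\Z{i_0+1,i}$, and define the clock
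\begin{equation*}
\tau(i):=\sum_j\mu_j\bigl(1-2^{-n_j(i)}\bigr)\in[0,1).
\end{equation*}
For $k\ge0$, position $i$ is a \emph{$k$-tick} if $\lfloor81^k\tau(i)\rfloor>\lfloor81^k\tau(i-1)\rfloor$. There are fewer than $81^k$ such positions, and a $k$-tick is a $k'$-tick for all $k'\ge k$. Dissents and ticks depend on $i_0$, $\mu$ and the experts, but not on $y$.\par
The round ends at the first position $i^\ast$ that is a $d$-tick, where $d$ is the number of mistakes in the round up to and including $i^\ast$. A completed round thus has $d\ge1$. If the $k$-th mistake of the round occurs at $i_k$, then
\begin{equation}\label{notick}
\Z{i_k,i^\ast-1}\ \text{contains no $k$-tick},
\end{equation}
since the round would otherwise have ended earlier.\par
For $k\ge1$, let $S_k$ be the set of experts that dissent at some $i\in\Z{i_0+1,i^\ast-1}$ for which $\Z{i,i^\ast-1}$ contains no $k$-tick. These positions $i$ form an interval over which the clock advances by less than $81^{-k}$. For $j\in S_k$, the last dissent before $i^\ast$ lies in this interval and contributes $\mu_j2^{-n_j(i^\ast-1)}$ to the advance. Hence
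\begin{equation}\label{mass}
\sum_{j\in S_k}\mu_j2^{-n_j(i^\ast-1)}\le81^{-k}.
\end{equation}
At the end of the round, we multiply $\mu_j$ by
\begin{equation}\label{multiplier}
\phi_j:=\frac18+\frac32\,\mathbf{1}\{j\text{ dissents at }i^\ast\}+2^{-n_j(i^\ast-1)}\sum_{k\ge1}9^k\,\mathbf{1}\{j\in S_k\}
\end{equation}
and normalize. By \eqref{mass}, $\sum_j\mu_j\phi_j\le\frac18+\frac34+\sum_{k\ge1}9^{-k}=1$, so the new weight of $j$ is at least $\mu_j\phi_j$. The multipliers depend on $y$ only through $i^\ast$, so the schedule determines all weights.\par
All weights are at least $8^{-n}/N$. By \eqref{mass}, only indices $k=O(n+\log N)$ occur in \eqref{multiplier}. The weights are normalized products of at most $n$ multipliers and have polynomial encoding length. The rule therefore runs in polynomial time.\par
\emph{Mistakes.} Consider a completed round with $d$ mistakes in which expert $j$ errs $\ell$ times. We claim that
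\begin{equation}\label{growth}
\phi_j\ge(3/2)^d\,18^{-\ell}.
\end{equation}
At each dissent of $j$, either $j$ or the rule errs, so $n_j(i^\ast)\le d+\ell$. We distinguish three cases.
\begin{enumerate}
\item If $\ell\ge\max\{1,d-1\}$, then $(3/2)^d18^{-\ell}\le\frac32\cdot12^{-\ell}\le\frac18\le\phi_j$.
\item If $\ell\le d-2$, then $j$ is right at one of the $\ell+1$ mistakes numbered $k\in\Z{d-1-\ell,d-1}$. It dissents there, and $i_k<i^\ast$. By \eqref{notick}, $j\in S_k$. Hence $\phi_j\ge9^{d-1-\ell}2^{-d-\ell}=3^{d-2}(3/2)^d18^{-\ell}$, where $d\ge2$.
\item If $\ell=0$ and $d=1$, then $j$ dissents exactly once, at the mistake. If this happens at $i^\ast$, then $\phi_j\ge3/2$. Otherwise $j\in S_1$ and $\phi_j\ge9/2$.
\end{enumerate}
This proves \eqref{growth}. Now suppose that an initial segment stops at $i'$ within an unfinished round with $d$ mistakes and $\ell$ errors of $j$. If $d\ge1$, the same argument applies with $i^\ast:=i'+1$ and without the middle term of \eqref{multiplier}. Together with $\mu_j\phi_j\le1$, it gives $\mu_j(3/2)^d18^{-\ell}\le1$, which is also true for $d=0$. Multiplying over the rounds, a segment with $m$ mistakes and $\ell$ errors of $j$ in total satisfies $N^{-1}(3/2)^m18^{-\ell}\le1$. Thus $m\le3\ln N+8\ell$.\par
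\emph{Schedules.} Let $y$ differ from expert $j$ in at most $L$ positions. The rule then makes at most $E:=11\kappa L$ mistakes. Call a round \emph{clean} if $j$ does not err in it, and \emph{noisy} otherwise. Given the earlier round ends, a clean round can be reproduced by running the rule on $y^j$. It suffices to describe the noisy rounds, of which there are at most $L$.\par
We describe a noisy round by a record $(c,\ell,d,g,v)$. Here $c$ is the number of clean rounds since the previous noisy round or the start, $\ell\ge1$ is the number of errors of $j$, and $d$ is the number of mistakes. The last two entries state that the round ends at the $v$-th $d$-tick at or after the $g$-th dissent of $j$. For $g=0$, ticks are counted from the start of the round. A noisy round that never ends is recorded with $d=g=0$ and $v=1$.\par
We can always achieve $g\le d+\ell$ and $v\le81^\ell$. If $d\le\ell$, take $g=0$, since there are fewer than $81^d$ ticks of order $d$. If $d>\ell$, then $j$ is right at a mistake numbered $k\in\Z{d-\ell,d}$, and we let $g$ be the number of this dissent of $j$. By \eqref{notick}, $\lfloor81^k\tau\rfloor$ has the same value at $i_k-1$ and $i^\ast-1$. Hence $\Z{i_k,i^\ast-1}$ contains at most $81^{d-k}-1$ ticks of order $d$, and $v\le81^{d-k}\le81^\ell$.\par
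The index $j$ and the records determine the schedule. Every completed round contains a mistake, so the sums over all records satisfy
\begin{equation*}
\sum c+\sum d\le E,\qquad\sum\ell\le L,\qquad\sum g\le E+L .
\end{equation*}
After padding with zeros, the entries $c,\ell,d,g$ form $4L$ nonnegative integers with sum at most $24\kappa L$. Given these, the entries $v$ can be chosen in at most $81^L$ ways. Using $\binom{a}{b}\le(\mathrm{e}a/b)^b$, the number of descriptions is at most
\begin{equation*}
N\binom{28\kappa L}{4L}81^L\le N(7\mathrm{e}\kappa)^{4L}3^{4L}\le N(60\kappa)^{4L}.
\end{equation*}
The list is generated by decoding all descriptions and discarding those that refer to a round, dissent or tick that does not exist. \hfill$\square$
\end{pf}

\end{document}
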